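\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathrm F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{\bf Hierarchical Contrastive Learning from Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical contrastive learning (HCL) sorts the latent factors of multimodal data by the set of modalities that carry them. Its recovery theorem needs a structure-aware spectral initialization, three modalities, incoherent loadings, and a sample size quadratic in the dimension $d$. We show that the HCL loss can have spurious local minima, and that they disappear when the structural zeros are enforced by geometrically decreasing weight decay. For any number of modalities and any hierarchy, every second-order critical point of this graded loss is a global minimizer once the covariance is estimated accurately enough. Gradient descent from almost every start then recovers all loading blocks. For three well-conditioned modalities, $n\gtrsim d$ samples suffice, incoherence is not needed, and the row-wise error bound improves by a factor $\sqrt{d/r}$ up to a logarithm, where $r$ is the latent dimension. We also prove that geometric grading is necessary in general.
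\end{abstract}

\section{Introduction}

When an object is measured through three or more modalities, a latent factor may be visible in all of them, in one, or in any subset in between. A useful representation keeps these groups of factors apart. Since representations are trained by gradient methods from random weights, one would like to know whether such training finds the right grouping.

\citet{LYZ} introduced hierarchical contrastive learning (HCL) for this task. With known link functions, their loss fits a low-rank factor to the sample covariance under a prescribed pattern of zero blocks. Their main recovery result, Theorem~3, bounds the error of every loading block in the spectral, Frobenius and two-to-infinity norms. It treats three modalities, assumes incoherence and $n\gg d(d+\log n)$, and starts gradient descent from a spectral estimator that has already separated the blocks. It leaves open whether training can separate them by itself.

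The statistical literature on multiview decomposition does not answer this question. \citet{Lock} separated joint from individual variation, and \citet{GL} and \citet{Prothero} allowed partial sharing. \citet{YangMa} and \citet{Song} obtained sharp guarantees for spectral estimators of a jointly shared subspace, and \citet{Mauri} estimated multiview factors spectrally. \citet{Shi} analyzed a first-order method for shared and unique factors, with convergence to the optimum established locally.

On the optimization side, unconstrained low-rank approximation has no spurious local minima \citep{BH,GJZ}. A prescribed support can destroy this property, as \citet{LRG} showed for asymmetric factorizations. Penalizing the entries that should vanish goes back to target rotation in factor analysis \citep{Jor,Browne}. It leads to a sum of different quadratic forms over orthogonal matrices, for which \citet{Gilman} give a certificate that tests a candidate for global optimality. Unequal weights are a classical way to break rotational symmetry when a single matrix is to be diagonalized \citep{Brockett,Bao}. Our problem has one Gram matrix per modality, and these matrices need not commute. We know of no earlier global landscape theorem that covers partial sharing.

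We replace the zero constraints of HCL by weight decay on the forbidden blocks, with strengths that decrease geometrically from one modality to the next. We make three contributions. First, for every hierarchy, all second-order critical points of this graded loss are global minimizers, without overparameterization. Second, gradient descent from a random start attains the spectral and Frobenius rates of \citet{LYZ} with a sample size linear in $d$, and attains a smaller row-wise error without incoherence. With occasional perturbations, the number of iterations needed is linear in $r$ and polylogarithmic in $d$. Third, the change of loss is needed: both the original constraints and equal penalties admit spurious local minima, and for some hierarchies the weights must range over an exponentially large interval.

Section~2 describes the model and the graded loss, Section~3 states the results, and Section~4 discusses what remains open. All proofs are in the Supplementary Material.

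\section{Method}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$, and $\|\cdot\|_{2,\infty}$ is the largest row norm. The $j$-th singular value is $\sigma_j(\cdot)$ and the $j$-th standard basis vector is $e_j$. Gradients and Hessians refer to the Frobenius inner product. A point is \emph{second-order critical} if the gradient vanishes there and the Hessian is positive semidefinite.

\subsection{Hierarchical Decomposition Model}

There are $M$ modalities, of dimensions $d_m$, with $d=\sum_m d_m$. A hierarchy is any family $S$ of nonempty subsets of $[M]$, called structures. Structure $s$ has a known rank $r_s\ge1$, and $r=\sum_s r_s<d$. As in the theory of \citet{LYZ}, the links are known and have been inverted, so that we observe independent copies
\[
x_i=Wz_i+\sigma\xi_i\in\mathbb R^d,\qquad i\in[n].
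\]
For $V\in\mathbb R^{d\times r}$, let $V^{(m)}$ be the rows of modality $m$, $V_s$ the columns of structure $s$, and $V_s^{(m)}$ their intersection. The loading matrix $W$ lies in
\[
\cV=\{V: V_s^{(m)}=0\text{ whenever }m\notin s\}.
\]
The aim is to recover $W$ up to the group $\cH$ of orthogonal matrices $\mathrm{diag}(H_s:s\in S)$ with $H_s$ of size $r_s$.

For $J\subseteq[M]$, let $R_J$ be the $d\times d$ coordinate projection onto the modalities in $J$. Let $P_J$ be the $r\times r$ coordinate projection onto the structures that meet $J$, and put $Q_J=I-P_J$. Every $V\in\cV$ satisfies $R_JVQ_J=0$.

\begin{assumption}\label{a:W}
$W\in\cV$, $\|W\|^2\le\Lambda$, and $W^{(m)\top}W^{(m)}\succeq\lambda P_{\{m\}}$ for all $m$, where $\lambda>0$. We write $\kappa=\Lambda/\lambda$.
\end{assumption}

This implies $W^\top W\succeq\lambda I$ and $\lambda P_J\preceq W^\top R_JW\preceq\Lambda P_J$ for every $J$. The method may use any valid bounds $\lambda$ and $\Lambda$.

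\begin{remark}\label{r:rank}
\citet{LYZ} assume that the active columns of each $W^{(m)}$ have full rank, and Assumption~\ref{a:W} makes this quantitative. Conditioning of $W$ and of its individual blocks is not a substitute. Take $S=\{123,12,13\}$ with ranks one. Let the three columns be orthonormal in modality~1, and let $W_{123}^{(2)}=W_{12}^{(2)}$ and $W_{123}^{(3)}=W_{13}^{(3)}$ be unit vectors. The condition $WO\in\cV$ places two equations on a rotation $O$ of $\mathbb R^3$, with independent differentials at $I$. So a curve of inequivalent loadings has the same covariance, and arbitrarily small perturbations of them have full rank in each modality.
\end{remark}

\subsection{Graded Hierarchical Contrastive Loss}

Let $S_n=n^{-1}\sum_i x_ix_i^\top$, let $\hat\sigma^2$ be the mean of its $d-r$ smallest eigenvalues, and put $\tilde S_n=S_n-\hat\sigma^2I$. For a symmetric matrix $T$ and weights $\omega_{m,s}\in[0,\infty]$, define
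\begin{equation}\label{eq:weighted}
L_\omega(V;T)=\frac14\|VV^\top-T\|_\F^2+\frac12\sum_{s\in S}\sum_{m\notin s}\omega_{m,s}\|V_s^{(m)}\|_\F^2 ,
\end{equation}
with $\infty\cdot0=0$. The choice $\omega\equiv\infty$ and $T=\tilde S_n$ is the denoised HCL loss, in the form given by Proposition~1 of \citet{LYZ}, except that we divide by $n$ rather than $n-1$.

Sets $J_1,\dots,J_D\subseteq[M]$, $D\ge1$, \emph{separate} $S$ if for any two structures some $J_l$ meets exactly one of them. The single modalities $J_l=\{l\}$ always do so, with $D=M$, and this is the case to keep in mind. Sparse hierarchies need fewer sets.

\begin{proposition}\label{p:pools}
If $|S|\ge2$ and every structure other than $[M]$ has at most $k$ modalities, then $S$ can be separated by $D=\lceil2e(k+1)\log|S|\rceil$ sets.
\end{proposition}

Fix separating sets, and abbreviate $R_{J_l},P_{J_l},Q_{J_l}$ to $R_l,P_l,Q_l$. The \emph{graded loss} is
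\begin{equation}\label{eq:graded}
L(V;T)=\frac14\|VV^\top-T\|_\F^2+\frac\Lambda2\sum_{l=1}^D\tau^l\|R_lVQ_l\|_\F^2,\qquad \tau=10^{-5}\kappa^{-2}.
\end{equation}
It has the form \eqref{eq:weighted} and is invariant under $V\mapsto VH$ for $H\in\cH$. The penalty vanishes at $W$, and its weights do not depend on $n$ or $\sigma$. Algorithm~\ref{alg} minimizes this loss.

\begin{algorithm}[htb]
\caption{Gradient descent for graded HCL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\tilde S_n$, separating sets, bounds $\lambda$ and $\Lambda$, and a starting point $V_0$.
\STATE \textbf{Optional perturbed phase:} run the perturbed gradient descent of \citet{Jin}, with the parameters in Supplementary~S4, and continue from its output. Its steps count as iterations.
\STATE \textbf{Repeat} $\displaystyle V_{t+1}=V_t-\frac1{30\Lambda}\Big[(V_tV_t^\top-\tilde S_n)V_t+\Lambda\sum_{l=1}^D\tau^lR_lV_tQ_l\Big]$.
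\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first describe the landscape for a deterministic covariance estimate. We then derive loading recovery from noisy data, and finally show that grading is necessary.

\subsection{Global Landscape}

Write $\dist(V)=\min_{H\in\cH}\|VH-W\|$.

\begin{theorem}\label{t:land}
Let Assumption~\ref{a:W} hold, and let $\|T-WW^\top\|\le\delta\Lambda$ with $\delta\le\tau$.
\begin{enumerate}
\item If $\|\nabla L(V;T)\|\le\zeta\Lambda^{3/2}$ with $\zeta\le\tau$, and $\nabla^2L(V;T)\succeq-\tau^{D+1}\Lambda I$, then
\[
\dist(V)\le104\kappa\big[(208\kappa)^D\delta+\tau^{-D}\zeta\big]\sqrt\Lambda .
\]
\item If $\delta\le\tau^{2D+2}$, then the second-order critical points of $L(\cdot\,;T)$ are exactly its global minimizers, and they form a single orbit of $\cH$.
\end{enumerate}
\end{theorem}

The theorem applies to all $V\in\mathbb R^{d\times r}$, and its constants are free of $d$ and $r$. The proof treats one penalty at a time. A rotation that commutes with $P_1,\dots,P_{l-1}$ changes neither the fit nor the first $l-1$ penalties. Along such rotations the $l$-th penalty dominates the later ones, and minimizing it is an eigenvalue problem. This gives one inequality for each $l$, and the grading lets us solve the resulting system.

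\subsection{Loading Recovery from Random Initialization}

\begin{assumption}\label{a:dist}
The vector $z_i$ is centered and sub-Gaussian with identity covariance. The vector $\xi_i$ is independent of $z_i$ and has independent centered sub-Gaussian coordinates of variance one.
\end{assumption}

Let $w_j^\top$ be the $j$-th row of $W$, and let $H_t$ minimize $\|V_tH-W\|_\F$ over $\cH$. Define
\[
\eps_n=\sqrt{\frac{r+\log n}{n}}+\Big(\frac{\sigma}{\sqrt\lambda}+\frac{\sigma^2}{\lambda}\Big)\sqrt{\frac{d+\log n}{n}},\qquad
\nu_n=\Big(\sigma+\frac{\sigma^2}{\sqrt\Lambda}\Big)\sqrt{\frac{r+\log(nd)}{n}} .
\]
Put $A=(2\kappa)^{C_0D}$ and $\rho=1-1/A$, where $C_0$ is a large constant depending only on the sub-Gaussian norms.

\begin{theorem}[\textbf{Global block-wise recovery}]\label{t:main}
Let Assumptions~\ref{a:W} and~\ref{a:dist} hold, and suppose $\eps_n\le1/A$. With probability $1-O(1/n)$, Theorem~\ref{t:land}(2) applies to $T=\tilde S_n$ and the following statements hold.
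\begin{enumerate}
\item Run Algorithm~\ref{alg} without the perturbed phase. For almost every $V_0$ with $\|V_0\|<2\sqrt\Lambda$, there is $t_0<\infty$ such that, for all $t\ge t_0$ and $j\in[d]$,
\begin{align*}
\|V_tH_t-W\|&\le(\rho^{t-t_0}+A\eps_n)\sqrt\Lambda,\\
\|V_tH_t-W\|_\F&\le(\rho^{t-t_0}+A\sqrt r\,\eps_n)\sqrt\Lambda,\\
\|e_j^\top(V_tH_t-W)\|&\le\rho^{t-t_0}\sqrt\Lambda+A\big(\eps_n\|w_j\|+\nu_n\big).
\end{align*}
\item Run Algorithm~\ref{alg} with the perturbed phase, from any $V_0$ with $\|V_0\|\le\sqrt\Lambda$. With probability at least $1-1/n$ over the perturbations, the same bounds hold with $t_0\le Ar\log^4(nd)$.
\end{enumerate}
\end{theorem}

Since $H_t$ is block diagonal, each block error $V_{s,t}^{(m)}H_{s,t}-W_s^{(m)}$ is a submatrix of $V_tH_t-W$ and obeys the same bounds.

To compare with Theorem~3 of \citet{LYZ}, take $M=D=3$, bounded $\kappa$, and $\sigma^2\lesssim\lambda$. Then $A$ is a constant, and the spectral and Frobenius rates agree with theirs. The structure-aware start and the incoherence condition are gone, and the requirement $n\gg d(d+\log n)$ becomes $n\gg d+\log n$. Their row-wise bound has order $\sqrt{d/r}\,\eps_n\|W\|_{2,\infty}$. Because $\|W\|_{2,\infty}\ge\sqrt{\lambda r/d}$, ours gives
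\[
\limsup_{t\to\infty}\|V_tH_t-W\|_{2,\infty}\lesssim\sqrt{1+\frac{\log(nd)}r}\;\eps_n\|W\|_{2,\infty}.
\]
Theorem~\ref{t:main} also allows any hierarchy on any number of modalities, dependent latent coordinates, and any noise level for which $\eps_n$ is small.

\begin{remark}
For fixed $\kappa\ge M\ge2$, the noise terms are optimal up to logarithms. In the Gaussian spiked model with dimension $p$ and $k$ spikes of order $\lambda$, the minimax squared Frobenius risk for the principal subspace has order
\[
\min\big\{k,\ p-k,\ k(p-k)(\sigma^2/\lambda+\sigma^4/\lambda^2)/n\big\},
\]
provided $n\gg k+\log(\lambda/\sigma^2)$ and $\lambda/\sigma^2\gg\sqrt{\log n/n}$ \citep[Theorem~5]{CMW}. Suppose a modality with $d_m\asymp d$ and $d_m\ge3r$ has a private block of rank $k\asymp r$. Fixing the other blocks and varying this one orthogonally to them embeds that problem with $p\asymp d$. The resulting Frobenius lower bound gives spectral and row-wise lower bounds after division by $\sqrt r$ and $\sqrt d$. In particular, $n\gtrsim d$ is necessary when $\sigma^2\asymp\lambda$.
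\end{remark}

The graded loss also leads to the global minimizer of the original HCL loss.

\begin{corollary}\label{c:hard}
Suppose in addition that $\sqrt r\,\eps_n\le1/A$. On the event of Theorem~\ref{t:main}, the minimizer $V^\circ$ of $\|VV^\top-\tilde S_n\|_\F$ over $\cV$ is unique up to $\cH$, and
\[
\min_{H\in\cH}\|V^\circ H-W\|_\F\le C\kappa\sqrt{r\Lambda}\,\eps_n,
\]
where $C$ depends only on the sub-Gaussian norms. If the iterates are projected onto $\cV$ at every step from some $t\ge t_0$ onward, they converge linearly to the orbit of $V^\circ$.
\end{corollary}

This error bound does not involve $M$ or $D$. In the setting of \citet{LYZ}, the extra condition follows from their sample size assumption.

\subsection{Necessity of Grading}

Structures $s_1,s_2,s_3$ form a \emph{triangle} on modalities $m_1,m_2,m_3$ if each $s_i$ omits $m_i$ and contains the other two. For a triangle and weights $\omega$, let
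\[
\omega_-=\min\Big\{\Lambda,\ \min_{i\le3,\ s\not\ni m_i}\omega_{m_i,s}\Big\},\qquad
\omega_+=\min\Big\{\Lambda,\ \max_{i\le3,\ m\notin s_i}\omega_{m,s_i}\Big\}.
\]

\begin{theorem}\label{t:neg}
Let $S$ contain a triangle, and let $d_m\ge\sum_{s\ni m}r_s$ for all $m$. There is $C_1$, depending only on $S$, the ranks and the dimensions, with the following property. If $\omega_-\ge C_1\omega_+/\kappa>0$, then for some $W$ satisfying Assumption~\ref{a:W} and all $T$ in a neighborhood of $WW^\top$, the loss $L_\omega(\cdot\,;T)$ has a local minimizer $V$ that is not global and satisfies $\min_{H\in\cH}\|VH-W\|_\F\ge\sqrt\Lambda/C_1$.
\end{theorem}

Equal positive weights give $\omega_-=\omega_+$, so they fail once $\kappa\ge C_1$. This includes the HCL loss $\omega\equiv\infty$ with its seven structures on three modalities, even with infinitely many samples.

For a second consequence, let $S$ consist of $[M]$ and its subsets of size $M-1$, with $M\ge3$. There are $M$ weights, and any three of the subsets form a triangle. Take positive weights, truncate them at $\Lambda$, and sort them as $\omega_1\ge\dots\ge\omega_M$. If no admissible $W$ has a spurious local minimum, Theorem~\ref{t:neg} forces $\omega_{m+2}<C_1\omega_m/\kappa$. Hence
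\[
\omega_1/\omega_M\ge(\kappa/C_1)^{\lfloor(M-1)/2\rfloor}.
\]
The weights in \eqref{eq:graded} with $J_l=\{l\}$ have ratio $(10^5\kappa^2)^{M-1}$, so their exponent of $\kappa$ is optimal up to a constant factor.

\section{Discussion}

The way the structural zeros are imposed determines the landscape of HCL. Constraints of equal strength can lock factors into the wrong structures, whereas graded penalties leave only the correct solution and preserve the statistical rates.

Several limitations remain. Like the theory we build on, ours takes the links and ranks as known. For unperturbed gradient descent we prove that $t_0$ is finite but give no bound on it. The numerical constants are conservative, and we report no experiments. Theorem~\ref{t:neg} shows that an exponential spread of weights is needed within the family \eqref{eq:weighted}. It does not show that the factor $A$ in the sample size is needed, and it does not exclude better behavior from wider models.

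\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\noindent In Sections S2--S5 we rescale so that $\Lambda=1$ and $\lambda=1/\kappa$. We use $\sum_{l\ge1}\tau^l\le2\tau$ and the formulas
\begin{align}
\nabla L(V)&=(VV^\top-T)V+\sum_l\tau^lR_lVQ_l,\label{eq:grad}\\
\nabla^2L(V)[\Delta,\Delta]&=\tfrac12\|V\Delta^\top+\Delta V^\top\|_\F^2+\langle VV^\top-T,\Delta\Delta^\top\rangle+\sum_l\tau^l\|R_l\Delta Q_l\|_\F^2.\label{eq:hess}
\end{align}

\section{Proof of Proposition~\ref{p:pools}}

Put each modality in each $J_l$ independently with probability $1/(k+1)$. Two distinct structures can be named $s,t$ so that $|s|\le k$ and $t\not\subseteq s$. A given $J_l$ contains a fixed element of $t\setminus s$ and misses $s$ with probability at least $1/(e(k+1))$. So some pair is left unseparated with probability at most $\frac12|S|^2\exp\{-D/(e(k+1))\}\le\frac12$. \qed

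\section{Proof of Theorem~\ref{t:land}(1)}

For $0\le l\le D$, define
\[
h_l=\min\{\|V-WO\|: O\text{ orthogonal},\ OP_j=P_jO\text{ for }1\le j\le l\}.
\]
By separation, the joint eigenspaces of $P_1,\dots,P_D$ are the blocks of the structures, so $h_D=\dist(V)$. If $O$ commutes with $P_l$, then $R_lWOQ_l=0$. Thus $\|R_lVQ_l\|\le h_l$. With $h_{-1}=\delta$, we will prove
\begin{equation}\label{eq:rec}
h_l\le52\kappa\Big(h_{l-1}+\sum_{j>l}\tau^{j-l}h_j+\tau^{-l}\zeta\Big),\qquad0\le l\le D.
\end{equation}

\paragraph{Step 1: singular values of $V$.}
By \eqref{eq:grad}, $\|V\|^3\le\zeta+(1+\delta+2\tau)\|V\|$, so $\|V\|\le\sqrt2$. Let $q$ be a unit vector with $\|Vq\|=\sigma_r(V)$. Choose a unit vector $u$ in the column space of $W$ that is orthogonal to the first $r-1$ left singular vectors of $V$. Then $\|V^\top u\|\le\sigma_r(V)$ and $\|W^\top u\|^2\ge\lambda$. Taking $\Delta=uq^\top$ in \eqref{eq:hess} gives
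\[
-\tau\le3\sigma_r(V)^2-\lambda+\delta+2\tau .
\]
Therefore $\sigma_r(V)^2\ge\lambda/4$.

\paragraph{Step 2: the case $l=0$.}
Put $Y=(VV^\top-WW^\top)V$. By \eqref{eq:grad},
\[
\|Y\|\le\zeta+\sqrt2\,\delta+\sum_j\tau^j\|R_jVQ_j\|\le6\tau.
\]
Let $V^+=(V^\top V)^{-1}V^\top$, $\Pi=VV^+$, $B=V^+W$, and
\[
N=Y(V^\top V)^{-1}=V-WB^\top .
\]
Then $\|N\|\le4\kappa\|Y\|$. The matrix $I-BB^\top=V^+N$ has norm at most $48\kappa^{3/2}\tau\le1/2$, so $\|B^{-1}\|\le2$. Write $B=GO$ with $G=(BB^\top)^{1/2}$ and $O$ orthogonal. Since $\Pi N=V(I-G^2)$,
\[
\Pi W-VO=V(G-I)O=-\Pi N(I+G)^{-1}O,\qquad (I-\Pi)W=-(I-\Pi)NB^{-\top}.
\]
Hence $h_0\le\|W-VO\|\le3\|N\|\le12\kappa\|Y\|$. Together with $\|R_jVQ_j\|\le h_j$, this proves \eqref{eq:rec} for $l=0$.

\paragraph{Step 3: rotations that preserve the earlier penalties.}
Fix $l\ge1$. Call a joint eigenspace of $P_1,\dots,P_{l-1}$ a \emph{cell}; for $l=1$ the only cell is $\mathbb R^r$. Each cell splits as $\mathcal C=\mathcal C_1\oplus\mathcal C_0$, where $\mathcal C_1=P_l\mathcal C$ and $\mathcal C_0=Q_l\mathcal C$. Take unit vectors $x\in\mathcal C_1$ and $y\in\mathcal C_0$, and set
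\[
K=xy^\top-yx^\top,\qquad\psi(\theta)=L(Ve^{\theta K}),\qquad F=V^\top R_lV.
\]
We have $\|VK\|_\F^2\le4$, and both $\|VK\|_*$ and $\|VK^2\|_*$ are at most $2\sqrt2$. The hypotheses therefore give
\[
|\psi'(0)|\le3\zeta,\qquad
\psi''(0)=\nabla^2L[VK,VK]+\langle\nabla L,VK^2\rangle\ge-4\tau^{D+1}-3\zeta .
\]

We now compute these derivatives term by term. Since $K$ commutes with $P_1,\dots,P_{l-1}$, the fit and the first $l-1$ penalties are constant in $\theta$. The $l$-th penalty is a constant plus
\[
\tfrac12\tau^l(y\cos\theta+x\sin\theta)^\top F(y\cos\theta+x\sin\theta).
\]
Its first two derivatives at zero are $\tau^lx^\top Fy$ and $\tau^l(x^\top Fx-y^\top Fy)$. For $j>l$, the first derivative of the $j$-th penalty is $\tau^j\langle R_jVQ_j,VK\rangle$, of absolute value at most $3\tau^jh_j$. Its second derivative is
\[
\tau^j\big(\|R_jVKQ_j\|_\F^2+\langle R_jVQ_j,VK^2\rangle\big)\le8\tau^j .
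\]
Consequently
\begin{equation}\label{eq:xy}
|x^\top Fy|\le3\tau^{-l}\zeta+3\sum_{j>l}\tau^{j-l}h_j,\qquad
y^\top Fy-x^\top Fx\le3\tau^{-l}\zeta+16\tau .
\end{equation}

\paragraph{Step 4: the case $l\ge1$.}
Let $O$ attain $h_{l-1}$, and put $P'=O^\top P_lO$ and $F'=O^\top W^\top R_lWO$. Then
\[
\lambda P'\preceq F'\preceq P',\qquad\|F-F'\|\le3h_{l-1}.
\]
Let $a$ be three times the parenthesis in \eqref{eq:rec}. Both $O$ and $P_l$ preserve every cell $\mathcal C$, so $\mathcal C_0'=\mathcal C\cap\ker P'$ has the same dimension as $\mathcal C_0$. We claim that the sine of the largest principal angle between $\mathcal C_0$ and $\mathcal C_0'$ is at most $12\kappa a$.

This is trivial if $a>\lambda/12$, or if $\mathcal C_0$ or $\mathcal C_1$ is zero. Otherwise, write the compression of $F'$ to $\mathcal C_1\oplus\mathcal C_0$ as
\[
\begin{pmatrix}F_1&F_{10}\\F_{10}^\top&F_0\end{pmatrix}.
\]
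Its kernel is $\mathcal C_0'$, and its other $\dim\mathcal C_1$ eigenvalues are at least $\lambda$. Since \eqref{eq:xy} holds for all unit $x\in\mathcal C_1$ and $y\in\mathcal C_0$,
\[
\|F_{10}\|\le a,\qquad\lambda_{\max}(F_0)\le\lambda_{\min}(F_1)+2a+16\tau .
\]
By Weyl's inequality, $\mathrm{diag}(F_1,F_0)$ has at least $\dim\mathcal C_1$ eigenvalues that are at least $\lambda-a$. So either $\lambda_{\min}(F_1)\ge\lambda-a$ or $\lambda_{\max}(F_0)\ge\lambda-a$. In both cases
\[
\lambda_{\min}(F_1)\ge\lambda-3a-16\tau\ge\lambda/2 .
\]
A unit vector $(z_1,z_0)\in\mathcal C_0'$ satisfies $F_1z_1=-F_{10}z_0$, so $\|z_1\|\le2\kappa a$. This proves the claim.

In each cell, rotate $\mathcal C_0$ onto $\mathcal C_0'$ through the principal angles, and let $U$ be the direct sum of these rotations. Since $2\sin(\theta/2)\le\sqrt2\sin\theta$ on $[0,\pi/2]$, we have $\|U-I\|\le17\kappa a$. Moreover $U^\top P'U=P_l$, so $OU$ commutes with $P_1,\dots,P_l$. Hence $h_l\le h_{l-1}+17\kappa a$, which gives \eqref{eq:rec}.

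\paragraph{Step 5: solving the system.}
Let $\beta=208\kappa$ and $\bar h=\max_{0\le l\le D}\beta^{-l}h_l$. Our choice of $\tau$ gives $52\kappa\sum_{k\ge1}(\tau\beta)^k\le1/4$. Divide \eqref{eq:rec} by $\beta^l$. The term in $h_{l-1}$ contributes at most $\bar h/4$ when $l\ge1$, and $52\kappa\delta$ when $l=0$. The sum contributes at most $\bar h/4$. Thus
\[
\bar h\le\bar h/2+52\kappa\big(\delta+(\tau\beta)^{-D}\zeta\big).
\]
The result follows from $h_D\le\beta^D\bar h$. \qed

\section{Local Geometry and Proof of Theorem~\ref{t:land}(2)}

Put $\mu=\tau^D/(32\kappa)$ and $\gamma=\mu/(64\kappa)$. Say that $V'$ is \emph{aligned} to $V$ if $H=I$ minimizes $\|V-V'H\|_\F$ over $\cH$. Equivalently, each $V_s'^\top V_s$ is symmetric positive semidefinite. The first lemma is a standard bound for polar factors \citep[cf.][]{Li}.

\begin{lemma}\label{l:polar}
Let $G\succeq\lambda I$, let $H$ be orthogonal, and suppose $B=H^\top(G+E)$ is symmetric positive semidefinite. Then $\|H-I\|\le2\|E\|/\lambda$.
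\end{lemma}

\begin{proof}
From $HB=G+E$ and $B=(G+E^\top)H$ we get $G(H-I)+(H-I)B=E-E^\top H$. Hence $H-I=\int_0^\infty e^{-tG}(E-E^\top H)e^{-tB}\,dt$.
\end{proof}

\begin{lemma}\label{l:local}
Suppose $\delta$, $\dist(V)$ and $\dist(V')$ are at most $\gamma$, and $V'$ is aligned to $V$. Put $\Delta=V-V'$ and $\Gamma=\nabla L(V)-\nabla L(V')$. Then
\[
\langle\Gamma,\Delta\rangle\ge\mu\|\Delta\|_\F^2,\qquad\|\Delta-\Gamma/30\|_\F^2\le(1-\mu/30)\|\Delta\|_\F^2 .
\]
\end{lemma}

\begin{proof}
By invariance we may assume $\|V-W\|\le\gamma$. Write $V'=V''H$ with $\|V''-W\|\le\gamma$ and $H\in\cH$. Since $\|V_s''^\top V_s-W_s^\top W_s\|\le3\gamma$, Lemma~\ref{l:polar} gives $\|H-I\|\le6\kappa\gamma$. So the segment from $V'$ to $V$ lies within $7\kappa\gamma$ of $W$ in spectral norm.

Define
\[
q(X)=\tfrac12\|WX^\top+XW^\top\|_\F^2+\sum_l\tau^l\|R_lXQ_l\|_\F^2 .
\]
For $\|U-W\|\le1$, formula \eqref{eq:hess} gives
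\[
|\nabla^2L(U)[X,X]-q(X)|\le(9\|U-W\|+\delta)\|X\|_\F^2 .
\]
On the segment this is at most $\mu\|X\|_\F^2$. For the first assertion it therefore suffices to show $q(\Delta)\ge2\mu\|\Delta\|_\F^2$.

Project $\Delta$ orthogonally onto $\{WK:K^\top=-K\}$ and write $\Delta=WK+N$. Then $W^\top N$ is symmetric and $\|K\|_\F\le\sqrt\kappa\|\Delta\|_\F$. The first term of $q(\Delta)$ equals $\|WN^\top\|_\F^2+\|W^\top N\|_\F^2$, which is at least $\lambda\|N\|_\F^2$. Also
\[
\|R_l\Delta Q_l\|_\F^2\ge\tfrac\lambda2\|P_lKQ_l\|_\F^2-\|N\|_\F^2 .
\]
Split $K=K_{\rm d}+K_{\rm o}$ into its block-diagonal and off-diagonal parts. For $s\ne t$, separation puts $K_{st}$ or $K_{ts}$ in some $P_lKQ_l$. Thus $\sum_l\|P_lKQ_l\|_\F^2\ge\frac12\|K_{\rm o}\|_\F^2$, and
\[
q(\Delta)\ge(\lambda-2\tau)\|N\|_\F^2+\tfrac14\lambda\tau^D\|K_{\rm o}\|_\F^2\ge4\mu\|N+WK_{\rm o}\|_\F^2 .
\]
Alignment makes each $V_s^\top\Delta_s$ symmetric, so $\langle\Delta,VK_{\rm d}\rangle=0$. Hence
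\[
\|\Delta\|_\F^2=\langle\Delta,(W-V)K_{\rm d}\rangle+\langle\Delta,N+WK_{\rm o}\rangle
\le\tfrac14\|\Delta\|_\F^2+\|\Delta\|_\F\|N+WK_{\rm o}\|_\F .
\]
It follows that $\|N+WK_{\rm o}\|_\F^2\ge\frac12\|\Delta\|_\F^2$, which proves the first assertion.

For the second, write $\Gamma=\mathcal A\Delta$, where $\mathcal A$ is the mean Hessian over the segment. We have $-\mu I\preceq\mathcal A\preceq14I$, so $\mathcal A^2\preceq(14-\mu)\mathcal A+14\mu I$. With the first assertion this gives $\|\Gamma\|_\F^2\le28\langle\Gamma,\Delta\rangle$. Expanding $\|\Delta-\Gamma/30\|_\F^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:land}(2)]
If $\delta\le\tau^{2D+2}$, part~(1) gives $\dist(V)\le\gamma/4$ at every second-order critical point. By Lemma~\ref{l:local}, any two such points coincide after alignment. Since $L$ is coercive, it has a global minimizer, and that minimizer is second-order critical.
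\end{proof}

\section{Proof of Theorem~\ref{t:main}}

Constants $C$ depend only on the sub-Gaussian norms. The quantities $C$, $(208\kappa)^D$, $\tau^{-D}$, $1/\mu$ and $1/\gamma$ are all bounded by $(2\kappa)^{CD}$, so a large $C_0$ absorbs them.

\paragraph{Step 1: concentration.}
Arrange the samples as columns, so that $X=WZ+\sigma\Xi$. We use two standard bounds \citep[Sections~4.4 and~4.6]{Ver}, each valid with probability at least $1-2e^{-t}$. If $Y$ has $n$ independent centered isotropic sub-Gaussian columns in $\mathbb R^k$, then
\[
\|YY^\top/n-I\|\le C\big(\sqrt{(k+t)/n}+(k+t)/n\big).
\]
If $B\in\mathbb R^{k\times n}$ is fixed and $Y\in\mathbb R^{k'\times n}$ has independent centered sub-Gaussian entries, the usual net argument gives
\begin{equation}\label{eq:net}
\|BY^\top\|\le C\|B\|\sqrt{k+k'+t}.
\end{equation}
Take $t=\log n$, and apply \eqref{eq:net} conditionally on $Z$. With probability $1-O(1/n)$ we obtain $\|\Xi\|^2\le Cnd$ and
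\begin{equation}\label{eq:event}
\|ZZ^\top/n-I\|+\sigma\|Z\Xi^\top\|/n+\sigma^2\|\Xi\Xi^\top/n-I\|\le C\eps_n .
\end{equation}
Then $\|S_n-WW^\top-\sigma^2I\|\le C\eps_n$. Weyl's inequality gives $|\hat\sigma^2-\sigma^2|\le C\eps_n$, so $\|\tilde S_n-WW^\top\|\le C\eps_n\le\tau^{2D+2}$. By Theorem~\ref{t:land}, there is a global minimizer $\hat V$ with
\begin{equation}\label{eq:spec}
\|\hat V-W\|\le C\kappa(208\kappa)^D\eps_n\le\gamma/4 .
\end{equation}

\paragraph{Step 2: leaving out one row of the noise.}
We use the leave-one-out technique \citep[see][]{MWCC}, applied here to minimizers. Let $\Xi_j\in\mathbb R^n$ be the $j$-th row of $\Xi$, and let $v_j^\top$ be the $j$-th row of $\hat V$. Define
\[
X^{(j)}=X-\sigma e_j\Xi_j^\top,\qquad g_j=\sigma X^{(j)}\Xi_j/n,\qquad c_j=\sigma^2(\|\Xi_j\|^2/n-1),
\]
and $S^{(j)}=X^{(j)}X^{(j)\top}/n+\sigma^2e_je_j^\top$. Then
\begin{gather*}
S_n=S^{(j)}+e_jg_j^\top+g_je_j^\top+c_je_je_j^\top,\\
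g_j=\sigma WZ\Xi^\top e_j/n+\sigma^2(I-e_je_j^\top)(\Xi\Xi^\top/n-I)e_j .
\end{gather*}
By \eqref{eq:event}, $\|g_j\|+|c_j|\le C\eps_n$ and $\|X^{(j)}\|\le C(1+\sigma)\sqrt n$. We claim that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:loo}
\|\hat V^\top g_j\|\le C\nu_n+\eps_n\|v_j\|\qquad\text{for all }j .
\end{equation}

We may assume $\sigma>0$. Since $WZ$ has rank at most $r$, we have $0\le\hat\sigma^2\le\sigma^2\|\Xi\|^2/n\le C\sigma^2d$. Cover this interval by a deterministic grid of spacing $\sigma^2/\sqrt n$. For each $j$ and each grid point $u$, choose measurably a global minimizer $V^{j,u}$ of $L(\cdot\,;S^{(j)}-uI)$. The matrix $(V^{j,u})^\top X^{(j)}$ is independent of $\Xi_j$. By \eqref{eq:net} and a union bound over $O(d^2\sqrt n)$ pairs, with probability $1-O(1/n)$,
\[
\|(V^{j,u})^\top g_j\|\le C\|V^{j,u}\|\,\nu_n\qquad\text{for all }j,u .
\]

Now let $u$ be the grid point nearest to $\hat\sigma^2$, and put $T'=S^{(j)}-uI$. Then $\|T'-WW^\top\|\le C\eps_n$, so Theorem~\ref{t:land} gives $\dist(V^{j,u})\le\gamma$. Let $V'$ be $V^{j,u}$ aligned to $\hat V$. Alignment preserves the bound $\|V'^\top g_j\|\le C\nu_n$. Since $\nabla L(V';\tilde S_n)=(T'-\tilde S_n)V'$, Lemma~\ref{l:local} gives
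\begin{align*}
\mu\|\hat V-V'\|_\F&\le\|V'^\top g_j\|+(\|g_j\|+|c_j|)\|e_j^\top V'\|+|\hat\sigma^2-u|\,\|V'\|_\F\\
&\le C\nu_n+C\eps_n\big(\|v_j\|+\|\hat V-V'\|_\F\big).
\end{align*}
Because $\eps_n/\mu$ is small, $\|\hat V-V'\|_\F\le C(\nu_n+\eps_n\|v_j\|)/\mu$. Substituting this into
\[
\|\hat V^\top g_j\|\le\|V'^\top g_j\|+C\eps_n\|\hat V-V'\|_\F
\]
proves \eqref{eq:loo}.

\paragraph{Step 3: rows of the minimizer.}
Let row $j$ belong to modality $m$, and put
\[
\Omega_j=\sum_{l:\,m\in J_l}\tau^lQ_l,\qquad E=ZX^\top/n-W^\top,\qquad b_j=c_j+\sigma^2-\hat\sigma^2 .
\]
Then $\Omega_j\succeq0$, $\Omega_jw_j=0$, and $\|E\|+|b_j|\le C\eps_n$. Also $e_j^\top\tilde S_n=w_j^\top(W^\top+E)+g_j^\top+b_je_j^\top$. Row $j$ of the equation $\nabla L(\hat V)=0$ therefore reads
\[
(v_j-w_j)^\top(\hat V^\top\hat V+\Omega_j-b_jI)=w_j^\top\big[(W-\hat V)^\top\hat V+E\hat V+b_jI\big]+g_j^\top\hat V .
\]
The matrix on the left is at least $\lambda I/2$. Insert \eqref{eq:spec} and \eqref{eq:loo}, use $\|v_j\|\le\|w_j\|+\|v_j-w_j\|$, and absorb the last term. This yields
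\begin{equation}\label{eq:row}
\|v_j-w_j\|\le C\kappa^2(208\kappa)^D\eps_n\|w_j\|+C\kappa\nu_n .
\end{equation}

\paragraph{Step 4: the iterates after time $t_0$.}
Put $\err(V)=\min_{H\in\cH}\|VH-\hat V\|_\F$, and suppose $\err(V_{t_0})\le\gamma/4$. By Lemma~\ref{l:local} and induction, $\err(V_t)\le\rho^{t-t_0}\gamma/4$ for $t\ge t_0$. The Frobenius bound follows from \eqref{eq:spec} and the definition of $H_t$.

For the other two bounds, let $H$ attain $\err(V_t)$ and write $H_t=HH'$. Lemma~\ref{l:polar} gives $\|H'-I\|\le2\kappa\|V_tH-W\|$. Now apply \eqref{eq:spec} and \eqref{eq:row} to
\[
V_tH_t-W=(V_tH-W)H'+W(H'-I).
\]
The terms involving $\err(V_t)$ total at most $3\kappa\err(V_t)\le\rho^{t-t_0}$. It remains to find $t_0$.

\paragraph{Step 5: unperturbed gradient descent.}
For $\eta\le1/12$, the function $x-\eta x^3$ is increasing on $[0,2]$. So, for $\|V\|\le2$,
\begin{equation}\label{eq:ball}
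\|V-\eta\nabla L(V)\|\le2-8\eta+2\eta(\|\tilde S_n\|+2\tau)\le2-4\eta .
\end{equation}
On this ball $\|\nabla^2L\|\le14$, so a step with $\eta=1/30$ lowers $L$ by at least $\frac\eta2\|\nabla L\|_\F^2$. A bounded gradient sequence with such a decrease converges to a critical point when the function is analytic \citep{AMA}, and $L$ is a polynomial.

We next use Theorem~3 of \citet{PP}. It states that if a gradient step maps an open convex set into itself, and $\eta\sup\|\nabla^2L\|<1$ on that set, then the starting points whose limit has a negative Hessian eigenvalue form a null set. Thus for almost every $V_0$ the limit is second-order critical. By Theorem~\ref{t:land}(2), $\err(V_t)\to0$, which proves part~(1).

\paragraph{Step 6: the perturbed phase.}
Theorem~3 of \citet{Jin} gives the following. Let $f$ on $\mathbb R^p$ have $\ell$-Lipschitz gradient and Hessian, let $f(x_0)-\inf f\le\Delta_f$, and let $\zeta\le\ell$. Their algorithm takes steps of size $c/\ell$, for a small absolute constant $c\le1$, and occasionally adds a perturbation of norm at most $\zeta/\ell$. With probability at least $1-1/n$, it returns a point with $\|\nabla f\|\le\zeta$ and $\nabla^2f\succeq-\sqrt{\ell\zeta}\,I$ within
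\[
O\big(\ell\Delta_f\zeta^{-2}\log^4(pn\ell\Delta_f/\zeta^2)\big)
\]
iterations.

To apply this we extend $L$ from the ball to a globally smooth function. Choose an even $\varphi_0\in C_c^\infty(\mathbb R)$ such that $\varphi(x)=x^2+\varphi_0(x)$ equals $x^4/8$ on $[-3,3]$. Set
\[
f(V)=\tr\varphi\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}-\frac12\langle\tilde S_n,VV^\top\rangle+\frac12\sum_l\tau^l\|R_lVQ_l\|_\F^2 .
\]
Then $f=L-L(0)$ on $\{\|V\|\le3\}$, and $f(V_0)-\inf f\le Cr$. By Duhamel's formula, for symmetric $Y,\Delta$ and $k=2,3$, the $k$-th derivative of $\tr e^{\mathrm i\theta Y}$ in direction $\Delta$ has modulus at most $|\theta|^k\|\Delta\|_\F^k$. Fourier inversion of $\varphi_0$ shows that the gradient and Hessian of $f$ are $\ell$-Lipschitz for an absolute constant $\ell\ge30$.

Take $\Delta_f=Cr$ and $\zeta=c\tau^{2D+2}/\ell$. The perturbations are smaller than the step size, so by \eqref{eq:ball} all iterates stay in $\{\|V\|\le2\}$. The runs on $f$ and on $L$ therefore coincide. Theorem~\ref{t:land}(1) shows that the output $V$ has $\dist(V)\le\gamma$. Lemma~\ref{l:local} then gives $\err(V)\le\zeta/\mu\le\gamma/4$. The number of iterations is at most $Ar\log^4(nd)$. \qed

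\section{Proof of Corollary~\ref{c:hard}}

Let $V^\circ$ be any minimizer over $\cV$, and put $E=V^\circ V^{\circ\top}-WW^\top$. Comparison with $W$ gives $\|E\|_\F^2\le2\langle E,\tilde S_n-WW^\top\rangle$. Since $E$ has rank at most $2r$, we get $\|E\|_\F\le C\sqrt r\,\eps_n$. By Lemma~5.4 of \citet{Tu}, there is an orthogonal $O$ with
\[
b^2:=\|V^\circ-WO\|_\F^2\le\frac{\|E\|_\F^2}{2(\sqrt2-1)\sigma_r(W)^2}\le C\kappa r\eps_n^2 .
\]
Because $V^\circ\in\cV$, we have $\lambda\sum_m\|P_{\{m\}}OQ_{\{m\}}\|_\F^2\le b^2$. Orthogonality gives $\|Q_{\{m\}}OP_{\{m\}}\|_\F=\|P_{\{m\}}OQ_{\{m\}}\|_\F$. So the off-diagonal blocks of $O$ have total squared norm at most $2\kappa b^2$.

Let $H_s$ be a polar factor of the diagonal block $O_{ss}$. Applying $(1-x)^2\le1-x^2$ to the singular values of $O_{ss}$ gives $\|O-H\|_\F^2\le4\kappa b^2$. Hence $\|V^\circ-WH\|_\F\le3\sqrt\kappa\,b$, which is the stated bound.

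The graded penalty and its gradient vanish on $\cV$, so $\nabla L(V^\circ)$ is orthogonal to $\cV$. Every minimizer has $\dist(V^\circ)\le\gamma/4$, and the first inequality of Lemma~\ref{l:local} gives uniqueness. Projection onto $\cV$ does not increase the Frobenius distance to a point of $\cV$. By \eqref{eq:spec} and $\sqrt r\,\eps_n\le1/A$, the projection of $V_t$ is within $\gamma/2$ of the orbit of $V^\circ$ for $t\ge t_0$. By the second inequality of Lemma~\ref{l:local}, each projected step multiplies the squared distance by at most $1-\mu/30$. \qed

\section{Proof of Theorem~\ref{t:neg}}

Constants in this section depend on $S$, the ranks and the dimensions. Relabel so that $m_i=i$, and read $i$ modulo $3$. Rescale so that $\Lambda=M$, and put $\alpha^2=\lambda=M/\kappa$. Since $\omega_-\le\omega_+$, the hypothesis implies $\kappa\ge C_1$, so $\alpha$ is small.

\paragraph{Step 1: the loading matrix.}
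Let $s(k)$ be the structure of column $k$, and choose columns $k_i$ with $s(k_i)=s_i$. In each modality $m$, choose orthonormal vectors $u_{m,k}$, one for each $k$ with $m\in s(k)$, and regard them as vectors in $\mathbb R^d$. Let column $k_i$ of $W$ be
\[
u_{i+1,k_i}+\alpha\sum_{m\in s_i\setminus\{i+1\}}u_{m,k_i},
\]
and let every other column $k$ be $\sum_{m\in s(k)}u_{m,k}$. Then $W$ satisfies Assumption~\ref{a:W}. Let $W_0$ be the same matrix with $\alpha=0$. It still has full column rank. Define
\[
f_0(V)=\frac14\|VV^\top-W_0W_0^\top\|_\F^2+\frac12\sum_{i=1}^3\|V^{(i)}Q_{\{i\}}\|_\F^2,\qquad
\phi(V)=\|V^{(1)}P_{\{2\}}\|_\F^2 .
\]
Let $p+1$ be the number of columns with $\{1,2\}\subseteq s(k)$. Then $\phi(WH)=p+1$ for all $H\in\cH$.

\paragraph{Step 2: $\phi$ takes only the values $p$ and $p+1$ on the zeros of $f_0$.}
A zero of $f_0$ has the form $W_0O$ with $O$ orthogonal. Give column $k$ of $O$ the type $s(k)\cap\{1,2,3\}$. Give row $k$ the same type, except that row $k_i$ has type $\{i+1\}$. The penalty in $f_0$ vanishes exactly when every nonzero entry of $O$ has its row type contained in its column type.

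Let $E_t\subseteq\mathbb R^r$ be spanned by the coordinates of column type $t$, and let $U_t$ be spanned by the rows of $O$ of type $t$. Both families are orthogonal decompositions of $\mathbb R^r$, and
\[
U_t\subseteq\bigoplus_{t'\supseteq t}E_{t'},\qquad E_t\subseteq\bigoplus_{t'\subseteq t}U_{t'} .
\]
The difference $\dim U_t-\dim E_t$ equals $0,1,-1,0$ for $|t|=0,1,2,3$. It follows that $U_\emptyset=E_\emptyset$ and $U_{123}=E_{123}$. Hence for a pair $t$, the space $U_t$ is a hyperplane in $E_t$, with a unit normal $a_t$. Likewise $E_{\{i\}}$ is a hyperplane in $U_{\{i\}}$, with a unit normal $b_i$.

The three $a_t$ and the three $b_i$ are orthonormal bases of the same space, and $b_i\perp a_t$ when $i\notin t$. An orthogonal $3\times3$ matrix with zero diagonal is a signed permutation matrix. Therefore
\[
\phi(W_0O)=\dim U_{123}+\dim U_{12}+\langle b_1,a_{12}\rangle^2\in\{p,p+1\}.
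\]

\paragraph{Step 3: a barrier.}
Since $f_0$ is continuous and coercive, Step~2 gives $f_0\ge c_0>0$ on the closed set $\{\phi=p+\frac12\}$. On this set,
\begin{equation}\label{eq:barrier}
L_\omega(V;WW^\top)\ge\frac{\omega_-}M\Big(\frac12f_0(V)-C\alpha^2\Big)\ge c\,\omega_- .
\end{equation}
Let the permutation matrix $\Pi$ move column $k_i$ to position $k_{i+2}$ for each $i$. Since $i+1\in s_{i+2}$, we have $W_0\Pi\in\cV$. Also $\phi(W_0\Pi)=p$ and $\phi(W\Pi)=p+\alpha^2$. The first point pays no penalty and the second fits exactly, so
\[
L_\omega(W_0\Pi;WW^\top)\le C\alpha^2,\qquad
L_\omega(W\Pi;WW^\top)\le C\alpha^2\max_{i,\ m\notin s_i}\omega_{m,s_i}.
\]
One of them has loss at most $C\omega_+/\kappa\le C\omega_-/C_1$. For large $C_1$, this is strictly below the bound in \eqref{eq:barrier}.

The loss is coercive and lower semicontinuous, so it attains its minimum over $\{\phi\le p+\frac12\}$. By the strict inequality, a minimizer $V$ has $\phi(V)<p+\frac12$ and is therefore a local minimizer. Since $\sqrt\phi$ is $1$-Lipschitz,
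\[
\|V-WH\|_\F\ge\sqrt{p+1}-\sqrt{p+1/2}\qquad\text{for all }H\in\cH .
\]

The loss at $V$ is positive, whereas the loss at $W$ is zero. Indeed, zero loss would force $V=WO$ with $O$ orthogonal and $P_{\{2\}}OQ_{\{2\}}=0$. Then $O$ would commute with $P_{\{2\}}$, giving $\phi(V)=p+1$.

Finally, replacing $WW^\top$ by $T$ changes $\sqrt{L_\omega}$ by at most $\frac12\|T-WW^\top\|_\F$ wherever it is finite. The strict inequalities above therefore persist for $T$ near $WW^\top$. \qed

\end{document}
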